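# Strength vs Representation: Rethinking Random-Reward RLVR through Leverage, Entropy, and Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks where GRPO takes a policy whose responses share parameters when every reward is a coin flip. Chen et al. (2025) computed the entropy change of one such step for a tabular policy and argued that more accurate models are likelier to gain. We iterate their KL-proximal update on an arbitrary log-linear policy and take the small-step limit, in which clipping is inactive. Whatever the base policy, the mean feature converges in law to the uniform distribution on the polytope of achievable means. This yields the exact range of limiting accuracies in terms of volumes. In particular, take one prompt, $d$ parameters, and incorrect responses whose features have affine rank $r$. Then random rewards drive the expected error to at most $r/(d+1)$ from every base policy. The limiting expected entropy is at least $\frac12+\dots+\frac1{d+1}$, and this is sharp for every feature map. Both laws extend to many prompts through mixed volumes.

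## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) usually relies on a checker to tell a language model which of its responses are correct. Yet Group Relative Policy Optimization (GRPO; Shao et al., 2024) can raise accuracy when the checker is replaced by a coin (Shao et al., 2025).

The proposed explanations disagree. Shao et al. (2025) attribute the gains to clipping. Chen et al. (2025) observe gains without clipping and argue that accurate models benefit because their rollouts suffer less from mislabeling. Mao et al. (2026) find that two checkpoints trained on identical rollouts and rewards respond differently, so some property of the learner must matter. Meanwhile, in the mean-field analysis of Rad et al. (2026), an uninformative reward does not move the policy at all.

In this paper, we start from the second-order entropy formula of Chen et al. (2025). We ask what it becomes when parameters are shared, and what its effects add up to over many steps. The answer is geometric: random rewards spread the policy uniformly over a polytope determined by the features. A set of responses that occupies few dimensions of this polytope loses almost all of its probability.

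**Contributions.** Our results hold for every feature map and every base policy of full support.

1. We show that a random-reward step moves probability toward responses of high leverage. This gives a *law of rank*: the expected probability of a low-rank set of responses decays exponentially to a small value. We prove it in the small-step limit and, for damped natural gradient, at explicit step sizes.
2. We identify the limiting law of the policy and the sharp lower bound on its expected entropy.
3. We determine which limiting accuracies are possible for given features. Two models with the same base policy can end with accuracy near one and near zero. For fixed features, sufficiently accurate base policies lose, apart from a degenerate case.

## 2 Preliminaries and Technical Background

### 2.1 GRPO with Shared Parameters

Prompts $x$ come from a finite set with probabilities $\rho_x>0$, and responses $a$ come from a finite set $\mathcal V$. As in the entropy analysis of Chen et al. (2025), a response is a single action. Given a base policy $\pi_0>0$ and features $\phi(x,a)\in\mathbb R^d$, let

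$$\pi_\theta(a\mid x)=\pi_0(a\mid x)\exp\big(\theta^\top\phi(x,a)-\psi_x(\theta)\big),$$

where $\psi_x$ normalizes. Entropy $\mathcal H$ and divergence $\mathrm{KL}$ are averaged over $x\sim\rho$. With one prompt we drop $x$ from the notation.

**Policy update.** Training starts at $\theta_0=0$. Step $k$ draws $x\sim\rho$ and $G\ge2$ independent responses $y_i\sim\pi_{\theta_k}(\cdot\mid x)$. With advantages $A_i$ and ratios $R_i(\theta)=\pi_\theta(y_i\mid x)/\pi_{\theta_k}(y_i\mid x)$, it sets

$$\theta_{k+1}=\arg\max_\theta\Big\{\frac1G\sum_{i=1}^G\min\big\{R_iA_i,\ \mathrm{clip}(R_i,1-\varepsilon,1+\varepsilon)A_i\big\}-\frac1\eta\mathrm{KL}(\pi_\theta\|\pi_{\theta_k})\Big\}.\tag{1}$$

Here $\varepsilon>0$ is fixed, and either clip may be switched off. For $\theta_k$ in a compact set and $\eta$ small, the maximizer exists and is unique (Appendix B.1). Where this fails, any measurable rule may be used.

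With one prompt and features at the vertices of a simplex, the policy is tabular and (1) is the update of Chen et al. (2025).

### 2.2 Random Rewards

**Definition 2.1 (Random reward).** Rewards are independent $\mathrm{Bernoulli}(\frac12)$ variables, independent of everything else. The advantage $A_i$ is the $i$-th reward minus the group mean, divided by the group's population standard deviation. It is zero if all rewards agree.

Thus $\sum_iA_i=0$, $\sum_iA_i^2\le G$, and the vector $A$ has the same law as $-A$. We write

$$c_G=\frac{\mathbb E A_1^2}{2G}=\frac{1-2^{1-G}}{2G}.$$

For an unclipped tabular step, Chen et al. (2025, Theorem 4.1, as restated in their appendix) show that the expected entropy change is $-c_G\eta^2\Phi(\pi)+O(\eta^4)$, where

$$\Phi(\pi)=|\mathcal V|-1+\sum_a\log\pi(a)-|\mathcal V|\sum_a\pi(a)\log\pi(a).\tag{2}$$

This raises three questions. (i) *What is this second-order effect when parameters are shared, and can it raise accuracy?* (ii) *Where does it lead, and how much entropy remains there?* (iii) *Which property of a model decides whether it gains?*

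### 2.3 Feature Geometry

Put $\psi=\sum_x\rho_x\psi_x$. The mean feature is $\mu=\nabla\psi$. The Fisher matrix is $F=\nabla^2\psi=\sum_x\rho_xF_x$, where $F_x=\nabla^2\psi_x$. The mean features of arbitrary policies form the Minkowski sum

$$P=\sum_xP_x,\qquad P_x=\rho_x\,\mathrm{conv}\{\phi(x,a):a\in\mathcal V\}.$$

We write $P_{-x}=\sum_{x'\ne x}P_{x'}$. After discarding parameter directions that do not affect the policy, we may assume $\dim P=d\ge1$, or equivalently $F\succ0$.

**Definition 2.2 (Leverage and rank).** Let $\bar\phi(x,a)=\phi(x,a)-\nabla\psi_x(\theta)$. The *leverage* of a response is $\ell(x,a)=\bar\phi(x,a)^\top F^{-1}\bar\phi(x,a)$. The *rank* of a nonempty set $S\subseteq\mathcal V$ at prompt $x$ is one plus the dimension of the affine hull of $\phi(x,S)$.

The next definition counts the parameters that each prompt receives. By Minkowski's theorem, $\mathrm{vol}(\sum_xz_xP_x)$ is a homogeneous polynomial of degree $d$ in $z\ge0$ with nonnegative coefficients.

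**Definition 2.3 (Parameter allocation).** Let $(D_x)$ be the random vector of nonnegative integers with

$$\mathbb E\prod_xz_x^{D_x}=\frac{\mathrm{vol}(\sum_xz_xP_x)}{\mathrm{vol}(P)},$$

and put $d_x=\mathbb ED_x$.

We always have $\sum_xD_x=d$. With one prompt, $D_x=d$. With $n$ prompts that play symmetric roles, $d_x=d/n$.

## 3 Leverage and Model Performance

We first compute one step and then accumulate many. The proofs are in Appendix B.1.

### 3.1 One-step Change under Random Rewards

**Theorem 3.1.** *Let $\mathcal Lf=\mathrm{tr}(F^{-1}\nabla^2f)$. For smooth $f$, uniformly for $\theta$ in compact sets,*

$$\mathbb E[f(\theta_{k+1})-f(\theta_k)\mid\theta_k=\theta]=c_G\eta^2\,\mathcal Lf(\theta)+O(\eta^4).$$

*With $\mathrm{Cov}_x$ denoting covariance under $\pi_\theta(\cdot\mid x)$,*

$$\mathcal L\,\pi_\theta(S\mid x)=\mathrm{Cov}_x(\mathbf 1_S,\ell),\qquad-\mathcal L\,\mathcal H(\pi_\theta)=d+\sum_x\rho_x\mathrm{Cov}_x(\log\pi_\theta,\ell).\tag{3}$$

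In the tabular case $\ell=1/\pi-1$, and the second formula reduces to (2). The first formula says that, to leading order, accuracy rises exactly when correct responses have higher average leverage than incorrect ones.

**Remark 3.2.** With one prompt, put $\tau(a)=\pi(a)(1+\ell(a))$. Then $\mathcal L\pi=\tau-(d+1)\pi$. The map $\pi\mapsto\tau/(d+1)$ is the classical multiplicative algorithm for D-optimal design (Silvey et al., 1978). On average, a random-reward step moves the policy in the direction of that algorithm.

### 3.2 Many Small Steps

**Proposition 3.3.** *The equation*

$$\mathrm d\Theta_t=\sqrt2\,F(\Theta_t)^{-1/2}\,\mathrm dW_t,\qquad\Theta_0=0,\tag{4}$$

*has a unique solution, and this solution does not explode. As $\eta\to0$, the process $\theta_{\lfloor t/(c_G\eta^2)\rfloor}$ converges in law to $\Theta_t$ on bounded time intervals.*

The limit does not depend on the clipping range. We write $\pi_t=\pi_{\Theta_t}$.

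**Theorem 3.4 (Law of Rank).** *Suppose there is one prompt and $S$ has rank $r$. For every base policy and every $t\ge0$,*

$$\mathbb E\,\pi_t(S)\le\frac r{d+1}+\Big(\pi_0(S)-\frac r{d+1}\Big)e^{-(d+1)t}.$$

*With several prompts, the same bound holds for $\pi_t(S\mid x)$ after replacing $d$ by $d-\dim P_{-x}$ and $t$ by $t/\rho_x$ on the right.*

Tabular policies attain equality. The bound does not involve the size of $S$ or the conditioning of the features. If the incorrect responses have rank $r\ll d$, random rewards therefore take any base policy to accuracy near one. If the correct responses have low rank, as a single memorized answer does, they are erased.

### 3.3 Explicit Step Sizes

Proposition 3.3 does not say how small $\eta$ must be. We can quantify this for the damped natural gradient step

$$\theta_{k+1}=\theta_k+\eta\,(F(\theta_k)+\lambda I)^{-1}\frac1G\sum_iA_i\bar\phi(y_i).\tag{5}$$

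At $\lambda=0$, this is the first-order term of (1).

**Theorem 3.5.** *Suppose there is one prompt and the features have Euclidean diameter at most one. Let $0<\lambda<1$, $\xi:=\eta/(c_G\lambda^3)\le1$ and $(d+1)c_G\eta^2\le1$. Put*

$$T=(d+1)c_G\eta^2k,\qquad\kappa=\frac1{d+1}\log\frac1{\det F(0)}.$$

*Under (5), every set $S$ of rank $r$ satisfies*

$$\mathbb E\,\pi_{\theta_k}(S)\le\frac{r+\xi}{d+1}+e^{-T}+\frac{2(1+\kappa+T)}{\log(1/\lambda)}.$$

*In particular, fix $b>0$ and $\zeta\in(0,1)$, and suppose $F(0)\succeq d^{-b}I$. For suitable $\lambda$ and $\eta$, we get $\mathbb E\,\pi_{\theta_k}(S)\le r/(d+1)+\zeta$ after a number of steps polynomial in $d$ and $G$.*

The degree of the polynomial depends on $b$ and $\zeta$. Nothing depends on $|\mathcal V|$.

## 4 Equilibrium and Policy Entropy

We now let $t\to\infty$ in (4). The proofs are in Appendix B.2.

### 4.1 The Limiting Policy

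The map $\mu$ is a diffeomorphism from $\mathbb R^d$ onto the interior of $P$. Let $\pi^m$ denote the policy $\pi_\theta$ with $\mu(\theta)=m$.

**Theorem 4.1.** *For every base policy, $\mu(\Theta_t)$ converges in law to the uniform distribution on $P$. Hence $\pi_t$ converges in law to $\pi_\infty:=\pi^m$, with $m$ uniform on $P$.*

Equation (4) is a mirror Langevin diffusion with constant potential, whose invariant measure is known (Zhang et al., 2020). The new point is that random-reward GRPO runs this sampler on the feature polytope.

### 4.2 A Sharp Entropy Floor

Let $h(k)=\sum_{j=2}^{k+1}1/j$, with $h(0)=0$.

**Theorem 4.2.** *For every feature map,*

$$\inf_{\pi_0>0}\ \mathbb E\,\mathcal H(\pi_\infty)=\sum_x\rho_x\,\mathbb E\,h(D_x).$$

*With one prompt, every base policy therefore has $\mathbb E\,\mathcal H(\pi_\infty)\ge h(d)\ge\log(d+1)-0.43$.*

**Remark 4.3.** The floor is set by the number of parameters and can lie far below the initial entropy. Take a uniform base policy on $d$ correct responses with features $e_1,\dots,e_d$ and $N=d^3$ incorrect responses with feature $0$. By Theorem 4.1, expected accuracy rises from $1/(d^2+1)$ to $d/(d+1)$. Expected entropy falls from about $3\log d$ to $h(d)+(\log N)/(d+1)\approx\log d$. So rising accuracy together with falling entropy does not require clipping.

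## 5 Feature Volume: Which Models Gain from Random Rewards?

Fix a prompt $x$ and split $\mathcal V$ into nonempty sets $\mathcal C$ and $\mathcal I$ of correct and incorrect responses. The limiting accuracy is $\alpha(\pi_0)=\mathbb E\,\pi_\infty(\mathcal C\mid x)$. Its range is governed by a quantity that does not involve the base policy. The proofs are in Appendix B.3.

**Definition 5.1 (Share).** For nonempty $S\subseteq\mathcal V$, put $Q_S=\rho_x\,\mathrm{conv}\,\phi(x,S)$ and

$$\Lambda_S(u)=\frac{\mathrm{vol}\big(uQ_S+(1-u)P_x+P_{-x}\big)}{\mathrm{vol}(P)},\qquad U(S)=\int_0^1\Lambda_S(u)\,\mathrm du.$$

We call $U(S)$ the *share* of $S$.

**Theorem 5.2 (Exact range).** *For every base policy and $u\in[0,1]$, we have $\Pr(\pi_\infty(S\mid x)\ge u)\le\Lambda_S(u)$. Consequently,*

$$1-U(\mathcal I)\le\alpha(\pi_0)\le U(\mathcal C).$$

*Both bounds are sharp for every feature map. More precisely, let $\pi_0^\beta$ be obtained from $\pi_0$ by multiplying the probabilities of correct responses at $x$ by $e^\beta$ and renormalizing. Then $\alpha(\pi_0^\beta)$ is continuous and nondecreasing in $\beta$. It tends to the lower bound as $\beta\to-\infty$ and to the upper bound as $\beta\to+\infty$.*

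Thus all base policies reach accuracy at least $1-\zeta$ if and only if $U(\mathcal I)\le\zeta$. The next theorem bounds the share. It allows all prompts to use all parameters, and it requires low rank only in a loose sense.

**Theorem 5.3 (Law of Rank at equilibrium).** *Suppose that $Q_S\subseteq(1-\gamma)Q+\gamma P_x$, where $0\le\gamma<1$ and $Q\subseteq P_x$ is a polytope of dimension $r-1$. Then*

$$\Lambda_S(u)\le\Pr\big(\mathrm{Binomial}(D_x,(1-\gamma)u)\le r-1\big),$$

*and*

$$U(S)\le\frac r{1-\gamma}\,\mathbb E\frac1{D_x+1}\le\frac r{(1-\gamma)\,d_x}.$$

We record three cases.

- With $n$ symmetric prompts whose incorrect responses have rank $r$, the limiting error is at most $rn/d$.
- With one prompt, suppose the incorrect features lie in a copy of $P$ shrunk by one half about one of its points. The limiting error is at most $2/(d+1)$, even if these features have full rank.
- With one prompt, suppose the ranks satisfy $r_{\mathcal C}+r_{\mathcal I}=d+1$. Then $\pi_\infty(\mathcal C)\sim\mathrm{Beta}(r_{\mathcal C},r_{\mathcal I})$ for every base policy.

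**Corollary 5.4.** *(a) Suppose $Q_{\mathcal C}\ne P_x$. Then $U(\mathcal C)<1$, and every base policy with accuracy above $U(\mathcal C)$ has a lower limiting accuracy than it started with.*

*(b) Suppose there is one prompt and $|\mathcal C|,|\mathcal I|\ge d$. There are two feature maps in $\mathbb R^d$ such that every base policy has $\alpha=d/(d+1)$ under the first and $\alpha=1/(d+1)$ under the second.*

By (b), no statistic of the base policy's rollouts can determine the limiting accuracy in this model. This includes initial accuracy, the skewness (2), and the misalignment damage of Chen et al. (2025). Their experiments do not conflict with (a), since the models they compare also differ in representation.

## 6 Conclusion

We return to the questions of §2. First, the second-order effect of random rewards moves probability toward high-leverage responses, and it can raise accuracy almost to one without clipping (§3). Second, it leads to the uniform law on the feature polytope, where the number of parameters sets a sharp entropy floor (§4). Third, the shares of the correct and incorrect responses fix the range of limiting accuracies, and the base policy only selects a point in that range (§5).

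The scope has three limits. The results concern log-linear policies with response-level ratios and KL geometry, and accuracy is measured on the training prompts. The equilibrium results take $\eta\to0$ before $t\to\infty$ and make no claim about infinite training at a fixed step size. Finally, we report no experiments. Whether the errors of real language models have small share is open, though the covariance in (3) gives a quantity to measure.

## Appendix A: Related Works

**Random rewards in RLVR.** The update, the reward model, and the question of who benefits come from Chen et al. (2025). Their entropy results and those of Park et al. (2025) concern one step of a tabular policy. Rad et al. (2026) find neutral mean-field dynamics under an uninformative verifier, with Wright–Fisher fluctuations. Mao et al. (2026) give empirical evidence that a property of the learner matters. Theorem 5.2 identifies such a property for log-linear policies.

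**Noise in natural gradients.** The closest dynamical result is due to Fabbricatore and Palyulin (2022). They expand tabular natural policy gradient to second order and find a mutation term that pushes away from pure strategies. The tabular case of (3) is a drift of this kind. Smith et al. (2018) relate natural-gradient noise to posterior sampling in supervised learning. Zhang et al. (2020) study the mirror Langevin diffusion under a self-concordance condition that excludes Shannon entropy, so we prove non-explosion directly. Mei et al. (2021) show that stochastic natural policy gradient with a fixed step can commit to a deterministic policy, which is a reason to keep our order of limits explicit.

**Convex geometry.** The geometric tools are classical. The tiling in the proof of Theorem 4.2 is a regular triangulation for one prompt (Gelfand et al., 1994) and a fine mixed subdivision for several (Huber and Sturmfels, 1995). The share $U(S)$ is a value of the support function of a fiber polytope (Billera and Sturmfels, 1992). Averages of entropy over polytopes also occur as heights of toric varieties (Burgos Gil et al., 2014). We know of no earlier link between these objects and policy optimization with random rewards.

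## Appendix B: Theoretical Analysis

**Setup.** For $m$ in the interior of $P$,

$$\psi(\theta)-\theta^\top m\ge\max_{p\in P}\theta^\top(p-m)+\log\min\pi_0,$$

and the right side tends to infinity with $\|\theta\|$. The left side therefore has a minimizer, at which $\mu(\theta)=m$. Since $F\succ0$, the map $\mu$ is injective and a local diffeomorphism. Hence it is a diffeomorphism onto the interior of $P$.

Let $\Pi(m)$ be the polytope of all policies with mean feature $m$. If $m=\mu(\theta)$ and $\pi\in\Pi(m)$, then $\mathrm{KL}(\pi\|\pi_0)=\mathrm{KL}(\pi\|\pi_\theta)+\theta^\top m-\psi(\theta)$. Therefore

$$\pi^m\text{ is the unique minimizer of }\mathrm{KL}(\cdot\|\pi_0)\text{ on }\Pi(m).\tag{6}$$

We use three standard facts about a non-explosive diffusion on $\mathbb R^d$ with smooth coefficients, positive definite diffusion matrix, and generator $\mathcal L$.

- **(D1)** Consider Markov chains with time step $\omega\to0$ and a common starting point. Suppose that, locally uniformly, their jumps tend to zero and their first two increment moments divided by $\omega$ tend to the drift and diffusion matrix. Then the chains converge in law to the diffusion (Stroock and Varadhan, 1979, Theorem 11.2.3).
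- **(D2)** A probability measure $\nu$ with $\int\mathcal Lf\,\mathrm d\nu=0$ for all $f\in C_c^\infty$ is invariant (Echeverría's theorem; Ethier and Kurtz, 1986, Theorem 4.9.17).
- **(D3)** Such a diffusion is strong Feller and irreducible. If it has an invariant probability measure, it therefore converges in law to that measure from every starting point (Doob's theorem; Da Prato and Zabczyk, 1996, §4.2).

We also use the following properties of mixed volumes of nonempty compact convex sets (Schneider, 2014, §5.1 and §7.3).

- **(M1)** $V(K_1,\dots,K_d)$ is symmetric, nonnegative, monotone and Minkowski-linear in each argument. Also $V(K,\dots,K)=\mathrm{vol}(K)$.
- **(M2)** It is positive if and only if $\dim\sum_{i\in I}K_i\ge|I|$ for every index set $I$.
- **(M3)** The sequence $k\mapsto V(K[k],K'[d-k])$ is log-concave, where $[k]$ denotes $k$ repetitions. This follows from the Alexandrov–Fenchel inequality.

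### B.1 Missing Proofs in §3

**Proof of Theorem 3.1.** Fix a compact set of starting points $\theta$. There are finitely many possible samples, so all estimates below are uniform.

*Clipping is inactive.* Let $J(\delta)=\frac1G\sum_iA_iR_i(\theta+\delta)$ and $K(\delta)=\mathrm{KL}(\pi_{\theta+\delta}\|\pi_\theta)$. The function $J$ is bounded and $J(0)=0$. Hence $\eta J(\delta)-K(\delta)\ge0$ forces $K(\delta)=O(\eta)$. By Pinsker's inequality, all log-ratios are then $O(\sqrt\eta)$. The differences $\phi(x,a)-\phi(x,b)$ span $\mathbb R^d$, so $\|\delta\|=O(\sqrt\eta)$.

The clipped surrogate is at most $J$ everywhere and equals $J$ near $0$. For small $\eta$, the function $\eta J-K$ is strictly concave on a fixed ball about $0$. So the clipped and unclipped problems have the same unique maximizer $\delta$, which solves $\eta\nabla J(\delta)=\nabla K(\delta)$.

*Expansion.* For a function $u(x,a)$, write $Z(u)=\frac1G\sum_iA_iu(x,y_i)$. We have $\nabla\pi=\pi\bar\phi$ and $\nabla^2\pi=\pi(\bar\phi\bar\phi^\top-F_x)$. Thus

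$$\nabla J(\delta)=g+N\delta+O(\|\delta\|^2),\qquad g=Z(\bar\phi),\quad N=Z(\bar\phi\bar\phi^\top-F_x).$$

Also $K(\delta)=\delta^\top\mu(\theta+\delta)-\psi(\theta+\delta)+\psi(\theta)$, so

$$\nabla K(\delta)=F(\theta+\delta)\delta=F\delta+\nabla^3\psi[\delta,\delta]+O(\|\delta\|^3).$$

By the implicit function theorem, the solution is smooth in $(\theta,\eta)$ for $\eta$ in a two-sided neighborhood of $0$. With $v=F^{-1}g$,

$$\delta=\eta v+\eta^2F^{-1}\big(Nv-\nabla^3\psi[v,v]\big)+O(\eta^3).\tag{7}$$

*Moments.* Let $\langle u\rangle=\sum_{x,a}\rho_x\pi_\theta(a\mid x)u(x,a)$. Suppose $u$ and $u'$ have mean zero at each prompt. Given the prompt, the responses are independent of each other and of $A$. Hence

$$\mathbb EZ(u)=0,\qquad\mathbb E[Z(u)Z(u')]=2c_G\langle uu'\rangle.\tag{8}$$

This gives $\mathbb Ev=0$ and $\mathbb Evv^\top=2c_GF^{-1}$. It also gives

$$\mathbb E[Nv]=2c_G\big\langle(\bar\phi\bar\phi^\top-F_x)F^{-1}\bar\phi\big\rangle=2c_G\langle\ell\bar\phi\rangle.$$

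Since $\nabla^3\psi[v,v]=\langle(\bar\phi^\top v)^2\bar\phi\rangle$, its expectation is also $2c_G\langle\ell\bar\phi\rangle$. The second-order term of (7) therefore has mean zero, and

$$\mathbb E\delta=O(\eta^3),\qquad\mathbb E\delta\delta^\top=2c_G\eta^2F^{-1}+O(\eta^3),\qquad\|\delta\|=O(\eta).\tag{9}$$

Taylor's formula gives the first claim with error $O(\eta^3)$. Replacing $A$ by $-A$ has the same effect on $\delta$ as replacing $\eta$ by $-\eta$. So $\mathbb Ef(\theta+\delta)$ is even in $\eta$, and the error is $O(\eta^4)$.

*The two formulas.* The expression for $\nabla^2\pi$ gives

$$\mathcal L\pi(a\mid x)=\pi(a\mid x)\big(\ell(x,a)-\mathrm{tr}(F^{-1}F_x)\big),$$

and $\mathrm{tr}(F^{-1}F_x)$ is the mean of $\ell$ at prompt $x$. This proves the first formula in (3). For the second, sum $\mathcal L(\pi\log\pi)=(1+\log\pi)\mathcal L\pi+\pi\ell$ over responses, average over prompts, and use $\langle\ell\rangle=d$. ∎

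**Proof of Proposition 3.3.** The coefficients are smooth, so there is a unique solution up to explosion. The function $Y(\theta)=\psi(\theta)-\theta^\top\mu(0)$ is nonnegative and has compact sublevel sets by the Setup. It satisfies $\mathcal LY=d$.

Start at any $\theta$ and stop on leaving $\{Y<M\}$. Itô's formula shows that the probability of leaving by time $t$ is at most $(Y(\theta)+td)/M$. Letting $M\to\infty$ rules out explosion. Convergence follows from (9) and (D1) with $\omega=c_G\eta^2$. ∎

**Lemma B.1.** *If $S$ has rank $r$ at prompt $x$, then*

$$\pi_\theta(S\mid x)+\rho_x\sum_{a\in S}\pi_\theta(a\mid x)\ell(x,a)\le r.$$

*Proof.* Put $w_a=\sqrt{\pi_\theta(a\mid x)}\,\big(1,\sqrt{\rho_x}F^{-1/2}\bar\phi(x,a)\big)\in\mathbb R^{d+1}$. Then

$$\sum_{a\in\mathcal V}w_aw_a^\top=\mathrm{diag}\big(1,\ \rho_xF^{-1/2}F_xF^{-1/2}\big)\preceq I.$$

The matrix $\sum_{a\in S}w_aw_a^\top$ has rank $r$ and eigenvalues at most one. Its trace is the left side of the claim. ∎

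**Proof of Theorem 3.4.** Let $d'=d-\dim P_{-x}$, which equals $d$ for one prompt. The matrix $F-\rho_xF_x$ lies between $0$ and $F$ and has rank $\dim P_{-x}$. Thus

$$\rho_x\mathrm{tr}(F^{-1}F_x)=d-\mathrm{tr}\big(F^{-1}(F-\rho_xF_x)\big)\ge d'.$$

For $p=\pi_\theta(S\mid x)$, formula (3) and Lemma B.1 give $\rho_x\mathcal Lp\le r-(d'+1)p$. Both $p$ and $\mathcal Lp$ are bounded, since $|\mathcal Lp|\le d/\rho_x$. Dynkin's formula therefore applies:

$$\rho_x\frac{\mathrm d}{\mathrm dt}\mathbb Ep(\Theta_t)\le r-(d'+1)\,\mathbb Ep(\Theta_t).$$

Integrating this inequality proves the theorem. ∎

**Proof of Theorem 3.5.** Put $\omega=c_G\eta^2$ and $B=F(F+\lambda I)^{-2}\preceq F^{-1}$. By (8), the increment $\delta$ in (5) satisfies

$$\mathbb E\delta=0,\qquad\mathbb E\delta\delta^\top=2\omega B,\qquad\|\delta\|\le\eta/\lambda.$$

*One step.* Let $X=\delta^\top\bar\phi$, so that $|X|\le\|\delta\|$ at every parameter value. The third derivatives of $\pi$ and $\log\pi$ along $\delta$ are $\pi(X^3-3X\langle X^2\rangle-\langle X^3\rangle)$ and $-\langle X^3\rangle$. Hence the second-order Taylor remainders of $\pi(S)$ and $\log\pi(a)$ are at most $\|\delta\|^3\le\omega\xi$ in absolute value.

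Write $p_j=\pi_{\theta_j}(S)$, and let $L_j=d-\mathrm{tr}(BF)\ge0$, evaluated at $\theta_j$. This is the dimension lost to damping. Lemma B.1 and $B\preceq F^{-1}$ give

$$\mathbb E[p_{j+1}-p_j\mid\theta_j]\le\omega\big(r-p_j-(d-L_j)p_j+\xi\big)\le\omega\big(r+\xi+L_j-(d+1)p_j\big).\tag{10}$$

Likewise, each $\log\pi(a)$ decreases in expectation by at most $\omega(d+\xi)\le\omega(d+1)$ per step. Therefore

$$\mathbb E\log\frac{\pi_{\theta_j}(a)}{\pi_0(a)}\ge-T\qquad(j\le k).\tag{11}$$

*Few directions degenerate.* Let $\tilde\phi=(1,\phi)$. By a Schur complement, $\det F=\det\sum_a\pi(a)\tilde\phi(a)\tilde\phi(a)^\top$. The Cauchy–Binet formula then gives

$$\frac{\det F(\theta)}{\det F(0)}=\sum_{I\subseteq\mathcal V,\ |I|=d+1}q_I\prod_{a\in I}\frac{\pi_\theta(a)}{\pi_0(a)},$$

where $(q_I)$ is a probability vector that does not depend on $\theta$. Jensen's inequality and (11) imply

$$\mathbb E\log\frac1{\det F(\theta_j)}\le(d+1)(\kappa+T).$$

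Each eigenvalue $\sigma$ of $F$ lies in $(0,1]$. Treating $\sigma\ge\sqrt\lambda$ and $\sigma<\sqrt\lambda$ separately, we get

$$1-\frac{\sigma^2}{(\sigma+\lambda)^2}\le2\sqrt\lambda+\frac{2\log(1/\sigma)}{\log(1/\lambda)}.$$

Sum over the eigenvalues and use $\sqrt\lambda\log(1/\lambda)\le1$. This yields

$$\mathbb EL_j\le\frac{2(d+1)(1+\kappa+T)}{\log(1/\lambda)}\qquad(j\le k).$$

Substituting into (10) and iterating proves the bound, because $0\le(1-(d+1)\omega)^k\le e^{-T}$.

*Choice of parameters.* For the last claim, note that $\kappa\le b\log d$. Take

$$T_0=\log\frac3\zeta,\qquad\log\frac1\lambda=\frac{6(2+\kappa+T_0)}\zeta,\qquad\eta=\min\Big\{\frac{\zeta c_G\lambda^3}3,\frac1{d+1}\Big\},$$

and $k=\lceil T_0/((d+1)\omega)\rceil$. Then $T\in[T_0,T_0+1]$, and each of the three error terms is at most $\zeta/3$. Since $c_G\ge1/(4G)$, the number $k$ is polynomially bounded in $d$ and $G$. ∎

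### B.2 Missing Proofs in §4

**Proof of Theorem 4.1.** Let $\nu(\mathrm d\theta)=\det F(\theta)\,\mathrm d\theta/\mathrm{vol}(P)$. The Jacobian matrix of $\mu$ is $F$. So $\nu$ is a probability measure, and its image under $\mu$ is uniform on $P$.

The cofactor matrix $(\det F)F^{-1}$ of this Jacobian has divergence-free rows, by Piola's identity. For $f\in C_c^\infty$, integration by parts gives

$$\int\mathcal Lf\,\mathrm d\nu=\frac1{\mathrm{vol}(P)}\int\sum_{i,j}\big((\det F)F^{-1}\big)_{ij}\,\partial_i\partial_jf\,\mathrm d\theta=0.$$

Now apply (D2) and (D3), using non-explosion from Proposition 3.3. ∎

**Proof of Theorem 4.2.** We compare $\pi^m$ with the solution of a linear program. For an array $w$, write $w\cdot\pi=\sum_{x,a}\rho_xw(x,a)\pi(a\mid x)$.

*A tiling of $P$.* Call a tuple $S=(S_x)$ of nonempty sets *admissible* if there is a $v\in\mathbb R^d$ such that

$$S_x\subseteq\arg\max_a\{w(x,a)+v^\top\phi(x,a)\}\quad\text{for every }x.$$

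Choose $a_x\in S_x$. Call $w$ *generic* if, for every admissible tuple, the vectors $\phi(x,a)-\phi(x,a_x)$, indexed by all $x$ and $a\in S_x\setminus\{a_x\}$, are linearly independent. A linear relation among these vectors forces the same relation among the numbers $w(x,a)-w(x,a_x)$. There are finitely many tuples, so all $w$ outside finitely many hyperplanes are generic.

Fix a generic $w$. Let $\Delta_S$ be the product of simplices consisting of policies supported on $S$. For admissible $S$, the mean-feature map is injective on $\Delta_S$.

By linear programming duality, all maximizers of $w\cdot\pi$ on $\Pi(m)$ lie in a single admissible $\Delta_S$. So the maximizer $\hat\pi^m$ is unique. Conversely, every policy in an admissible $\Delta_S$ maximizes $w\cdot\pi$ among policies with the same mean. It follows that the images of the relative interiors of the admissible $\Delta_S$ partition $P$.

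Put $k_x=|S_x|-1$. The image of $\Delta_S$ has positive volume exactly when $\sum_xk_x=d$, and we then call it a *cell*. Admissibility does not depend on $\rho$. Replacing $\rho_x$ by $z_x\rho_x$, with $z_x>0$, multiplies the volume of a cell by $\prod_xz_x^{k_x}$. Comparing with Definition 2.3, the type $(k_x)$ of the cell containing a uniform point $m$ has the law of $(D_x)$.

Given the cell, $\hat\pi^m$ is uniform on $\Delta_S$. For $k\ge1$, each coordinate $X$ of a uniform point of a $k$-simplex has law $\mathrm{Beta}(1,k)$. The expected entropy of that point is $-(k+1)\mathbb E[X\log X]=h(k)$. For $k=0$ it is $0=h(0)$. Hence

$$\mathbb E\,\mathcal H(\hat\pi^m)=\sum_x\rho_x\,\mathbb E\,h(D_x)\quad\text{for every generic }w.\tag{12}$$

*Lower bound.* Let $w_0=\log\pi_0$. By (6) and the definition of $\hat\pi^m$,

$$\mathcal H(\pi^m)+w_0\cdot\pi^m\ge\mathcal H(\hat\pi^m)+w_0\cdot\hat\pi^m,\qquad w\cdot\hat\pi^m\ge w\cdot\pi^m.$$

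Adding these gives $\mathcal H(\pi^m)\ge\mathcal H(\hat\pi^m)-2\|w-w_0\|_\infty$. Average over $m$, use (12), and let generic $w$ tend to $w_0$.

*Sharpness.* Fix a generic $w$ and take $\pi_0\propto e^{\beta w}$ with $\beta>0$. By (6), $w\cdot\pi^m\ge w\cdot\hat\pi^m-\beta^{-1}\log|\mathcal V|$. Compactness of $\Pi(m)$ and uniqueness of $\hat\pi^m$ give $\pi^m\to\hat\pi^m$ as $\beta\to\infty$. Dominated convergence and (12) complete the proof. ∎

### B.3 Missing Proofs in §5

**Proof of Theorem 5.2.** Let $M_S(m)=\max\{\pi(S\mid x):\pi\in\Pi(m)\}$. A distribution gives $S$ mass at least $u$ if and only if it equals $uq+(1-u)q'$ for distributions $q,q'$ with $q$ supported on $S$. Therefore

$$\{m\in P:M_S(m)\ge u\}=uQ_S+(1-u)P_x+P_{-x}.$$

For uniform $m$, this gives $\Pr(M_S(m)\ge u)=\Lambda_S(u)$ and $\mathbb EM_S(m)=U(S)$. Since $\pi^m(S\mid x)\le M_S(m)$, the tail bound and both accuracy bounds follow.

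By (6), the policy $\pi^{m,\beta}$ associated with the base $\pi_0^\beta$ is the unique maximizer on $\Pi(m)$ of

$$\beta\rho_x\,\pi(\mathcal C\mid x)-\mathrm{KL}(\pi\|\pi_0).$$

It is continuous in $\beta$ by uniqueness and compactness. Adding the optimality inequalities at two values of $\beta$ shows that $\pi^{m,\beta}(\mathcal C\mid x)$ is nondecreasing. The divergence lies between $0$ and $C=\log(1/\min\pi_0)$. So for $\beta>0$,

$$\pi^{m,\beta}(\mathcal C\mid x)\ge M_{\mathcal C}(m)-\frac C{\beta\rho_x},\qquad\pi^{m,-\beta}(\mathcal I\mid x)\ge M_{\mathcal I}(m)-\frac C{\beta\rho_x}.$$

Averaging over $m$ proves the remaining claims. ∎

**Proof of Theorem 5.3.** Let $V_k=V(P_x[k],P_{-x}[d-k])$. By (M1) and Definition 2.3,

$$q_k:=\Pr(D_x=k)=\binom dk\frac{V_k}{\mathrm{vol}(P)}.$$

Put $y=(1-\gamma)u$. The hypothesis gives $uQ_S+(1-u)P_x\subseteq yQ+(1-y)P_x$. Expanding by (M1),

$$\mathrm{vol}(P)\,\Lambda_S(u)\le\sum_{k=0}^d\binom dk\sum_{j=0}^k\binom kjy^j(1-y)^{k-j}\,V\big(Q[j],P_x[k-j],P_{-x}[d-k]\big).$$

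The mixed volume vanishes for $j\ge r$, by (M2). For $j<r$ it is at most $V_k$, since $Q\subseteq P_x$. This proves the binomial bound. Integrating it and using $\int_0^1\binom kjy^j(1-y)^{k-j}\,\mathrm dy=1/(k+1)$ gives the first bound on $U(S)$.

It remains to prove $d_x\,\mathbb E[1/(D_x+1)]\le1$. This is clear if $D_x$ is constant. Otherwise, by (M2), the support of $D_x$ is an integer interval. Let $k_0$ be its least element, so that $q_{k_0}<1$. On the support, define

$$b_k=\frac{(k+1)q_{k+1}}{q_k}=(d-k)\frac{V_{k+1}}{V_k},$$

with $b_k=0$ at the top of the support. By (M3), $b_k$ is nonincreasing. So is $1/(k+1)$, and Chebyshev's association inequality gives

$$1-q_{k_0}=\mathbb E\frac{b_{D_x}}{D_x+1}\ge\mathbb E\,b_{D_x}\cdot\mathbb E\frac1{D_x+1}.$$

Finally, $\mathbb E\,b_{D_x}=d_x-k_0q_{k_0}\ge d_x(1-q_{k_0})$, because $k_0\le d_x$. Dividing by $1-q_{k_0}$ completes the proof. ∎

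**The Beta law.** With one prompt and $1\le r\le d$,

$$\Pr(\mathrm{Binomial}(d,u)\le r-1)=\Pr(\mathrm{Beta}(r,d+1-r)\ge u).$$

If $r_{\mathcal C}+r_{\mathcal I}=d+1$, apply Theorems 5.2 and 5.3 to both $\mathcal C$ and $\mathcal I$. They show that $\mathrm{Beta}(r_{\mathcal C},r_{\mathcal I})$ bounds $\pi_\infty(\mathcal C)$ stochastically from above and from below. The two laws are therefore equal. ∎

**Proof of Corollary 5.4.** (a) If $Q_{\mathcal C}\ne P_x$, the support function of $Q_{\mathcal C}$ is strictly smaller than that of $P_x$ in some direction. For $u>0$, the set $uQ_{\mathcal C}+(1-u)P_x+P_{-x}$ is then a proper closed convex subset of $P$. It has smaller volume, so $U(\mathcal C)<1$. Now apply Theorem 5.2.

(b) Map $\mathcal I$ to $0$ and map $\mathcal C$ onto $\{e_1,\dots,e_d\}$. Then $r_{\mathcal C}=d$ and $r_{\mathcal I}=1$, so the Beta law gives $\alpha=d/(d+1)$. Exchanging the roles of $\mathcal C$ and $\mathcal I$ gives the second feature map. ∎
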